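# Which Forecast Families Can Be Calibrated on Arbitrary Sequences?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic forecaster can pass continuous calibration tests on every data stream, provided it may announce any distribution. In practice, forecasts have a fixed form, such as an ensemble with a set number of members. We determine exactly which compact families of forecasts allow calibration of $d$ given moments. Families that meet a topological criterion keep the $1/\sqrt T$ rate, and all others have a positive error floor, for which we give an exact formula. Matching every moment vector is not enough, and calibratability can be lost when tasks are combined. Wind-direction ensembles at several sites can be calibrated jointly if and only if their sizes have a common factor: the floor is zero for sizes 50 and 52, and exactly $2/51$ for sizes 50 and 51. We also characterize the triangulable families that can be calibrated at any number of sites, and show that calibratability of three moments is undecidable.

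## 1 Introduction

Probabilistic forecasts come in fixed formats. A weather service issues an ensemble, a grid operator plans against a few weighted scenarios, and a regression model outputs a mixture with a set number of components. The format is usually chosen before any data arrive.

Marx, Kuleshov and Ermon (2025) show that every bounded, consistent and continuous notion of calibration can be enforced deterministically on arbitrary sequences. They also show that several such notions can be enforced at once. Their theorem lets the forecaster announce any distribution. Their algorithm, ORCA, searches a parameterized family instead, and they ask that this family be able to approximate every distribution. No fixed format of the kinds above can do so on an infinite outcome space. We therefore ask: *What must a family of forecasts be like for calibration to be possible inside it?*

A natural guess is that the family only needs to reproduce the moments under test. This suffices when the forecaster can randomize, but not otherwise. The ability of a deterministic forecaster depends on the topology of the map from forecasts to moments.

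Our contributions are:

1. We give an exact formula for the least calibration error attainable in a family (Theorem 3.1), and a necessary and sufficient condition for calibration (Theorem 4.1).
2. We characterize the triangulable families that remain calibratable at arbitrarily many sites (Theorem 4.3).
3. We show that calibratability of $d\ge2$ moments is decidable exactly when $d$ is even (Theorem 5.1).
4. We analyze ensemble forecasts of directions (Theorem 6.1). In the plane, joint calibration is governed by the greatest common divisor of the ensemble sizes, and we compute the floor exactly. In three dimensions, the obstruction appears only with more than three sites. In four or more dimensions it disappears.

## 2 Problem Setting

Outcomes lie in a compact metric space $\mathcal Y$, and the space $\Delta(\mathcal Y)$ of distributions carries the Wasserstein metric $W_1$. A *forecast family* is a nonempty closed set $\mathcal P\subseteq\Delta(\mathcal Y)$. Throughout, "map" means continuous map.

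**Online Learning.** In round $t$, Nature shows features $x_t$, Forecaster announces $p_t\in\mathcal P$, and Nature then chooses $y_t\in\mathcal Y$. Forecaster's strategy is deterministic. It need not be continuous or computable.

**Calibration.** Fix a *witness* map $w:\mathcal Y\to\mathbb R^d$. Define the *moment map* and the *moment body* by
$$m(p)=\mathbb E_{y\sim p}[w(y)],\qquad M=\operatorname{conv}w(\mathcal Y).$$
We assume that $M$ has nonempty interior, so that no moment is redundant. A *context* is a bounded function $c(x,p)$ with values in a Hilbert space that is continuous in $p\in\Delta(\mathcal Y)$. As in the general recipe of Marx et al., the payoff and its average are
$$\pi(x,p,y)=c(x,p)\otimes\big(m(p)-w(y)\big),\qquad \bar\pi_T=\frac1T\sum_{t=1}^T\pi(x_t,p_t,y_t).$$
We write $B=\sup\|\pi\|^2$.

**Definition 2.1.** The family $\mathcal P$ is *calibratable* if, for every context, some strategy with forecasts in $\mathcal P$ ensures $\|\bar\pi_T\|\to0$ on every sequence.

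**Blackwell Approachability.** A *half-space oracle in $\mathcal P$* takes a vector $\bar\pi$ and features $x$, and returns $p\in\mathcal P$ with $\max_y\langle\bar\pi,\pi(x,p,y)\rangle\le0$. If Forecaster queries it at $(\bar\pi_{t-1},x_t)$, then $\|t\bar\pi_t\|^2$ grows by at most $B$ per round. Hence $\|\bar\pi_T\|^2\le B/T$.

## 3 The Restricted Forecasting Game

To measure how badly a family can fail, we use a continuously binned calibration error, following Foster and Hart (2021). Fix a norm $|\cdot|$ on $\mathbb R^d$. A *binning* is a finite list of maps $c_1,\dots,c_N:\Delta(\mathcal Y)\to[0,1]$ that sum to one. Put
$$\mathrm{ECE}_T=\sum_{j=1}^N\Big|\frac1T\sum_{t=1}^Tc_j(p_t)\big(m(p_t)-w(y_t)\big)\Big|,$$
$$\operatorname{floor}(\mathcal P)=\sup_{\text{binnings}}\ \inf_{\text{strategies in }\mathcal P}\ \sup_{\text{sequences}}\ \limsup_{T\to\infty}\mathrm{ECE}_T.$$
Forecaster knows the binning in advance.

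**Theorem 3.1.** *For every forecast family,*
$$\operatorname{floor}(\mathcal P)=\sup_{g:\mathcal P\to M}\ \min_{p\in\mathcal P}|g(p)-m(p)|,\tag{1}$$
*where $g$ ranges over continuous maps. For each binning with $N$ bins, Forecaster can ensure $\mathrm{ECE}_T\le\operatorname{floor}(\mathcal P)+O(\sqrt{N/T})$. For each $\varepsilon>0$, there are a Lipschitz binning and a rule $y_t=y(p_t)$ for Nature that force $\mathrm{ECE}_T\ge\operatorname{floor}(\mathcal P)-\varepsilon$ for every $T$.*

The map $g$ can be read as a feedback loop, as in performative prediction (Perdomo et al., 2020): announcing $p$ causes outcomes with moments $g(p)$. By (1), an arbitrary adversary is no stronger in the long run than a fixed continuous feedback loop. Constant maps $g$ measure how well $\mathcal P$ approximates moments, and nonconstant maps can force a much larger error.

## 4 Winning the Restricted Game

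We first characterize calibratable families and then turn to combinations of tasks. All proofs are in Appendix A.

### 4.1 An Existence Criterion

Let $\partial\mathcal P=\{p\in\mathcal P:m(p)\in\partial M\}$ be the set of forecasts whose moments lie on the boundary of $M$. The moment map is *essential* on $\mathcal P$ if no map $h:\mathcal P\to\partial M$ agrees with $m$ on $\partial\mathcal P$.

**Theorem 4.1.** *The following are equivalent.*

1. *$\mathcal P$ is calibratable.*
2. *Every context has a half-space oracle in $\mathcal P$, so that $\|\bar\pi_T\|^2\le B/T$ is attainable.*
3. *$\operatorname{floor}(\mathcal P)=0$.*
4. *The moment map is essential on $\mathcal P$.*

Thus restricting the forecasts either preserves the bound of Marx et al. for all contexts, or makes calibration impossible for some context. The next result shows how large a family has to be.

**Proposition 4.2.** *The distributions with at most $d+1$ atoms form a calibratable family. If $\mathcal P$ has covering dimension less than $d$, then $\operatorname{floor}(\mathcal P)$ is at least the inradius of $M$.*

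For example, take $d$ binary labels, with $\mathcal Y=\{0,1\}^d$, $w(y)=y$ and the maximum norm. Forecasts with $k$ atoms can match any $d$ marginals to within $2^{-k}$, using weights proportional to $1,2,\dots,2^{k-1}$. However, this family has dimension $k-1$. For $2\le k\le d$ its floor is therefore $1/2$, which a constant forecast already attains. At $k=d+1$ the floor drops to zero.

### 4.2 Multi-Objective Calibration

Suppose there are $r$ *sites*, each with its own outcome space, witness and family. The product family $\mathcal P_1\otimes\dots\otimes\mathcal P_r$ consists of the product distributions, so a forecast amounts to one forecast per site. We concatenate the witnesses, which gives $M=\prod_iM_i$, and we use the maximum of the sites' norms. A context may depend on the forecasts at all sites. By (1), adding a site never lowers the floor.

Collapsing boundaries to points turns the moment map into a map to a sphere,
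$$\bar m:\mathcal P/\partial\mathcal P\longrightarrow M/\partial M\cong S^d.$$
A cohomology theory *detects* $\mathcal P$ if $\bar m$ induces a nonzero homomorphism on its reduced groups. Call $\mathcal P$ *triangulable* if $(\mathcal P,\partial\mathcal P)$ is homeomorphic to a pair of finite simplicial complexes.

The relevant theories are the Morava K-theories $K(\ell)$, which are defined for each prime $q$ and each $0\le\ell\le\infty$. They include rational cohomology ($\ell=0$) and mod $q$ cohomology ($\ell=\infty$). At $q=2$, the theory $K(1)$ is complex K-theory mod 2.

**Theorem 4.3.** *If one Morava K-theory detects each of the triangulable families $\mathcal P_1,\dots,\mathcal P_r$, then their product is calibratable. A triangulable family $\mathcal P$ has $\mathcal P^{\otimes s}$ calibratable for every $s$ if and only if some Morava K-theory detects $\mathcal P$.*

Ordinary cohomology does not suffice for this statement. The proof of Theorem 6.1(d) gives ensemble families that K-theory detects even though their sizes have no common prime factor.

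## 5 Algorithms

Before running an optimizer such as ORCA over a family, one would like to check that the half-space problem always has a solution there. Consider a finite version of this task. The input is a finite set $\mathcal Y$, a witness $w:\mathcal Y\to\mathbb Q^d$, and a list of subsets of $\mathcal Y$. The family consists of all distributions supported within some listed subset.

**Theorem 5.1.** *Calibratability of such a family is undecidable for each fixed odd $d\ge3$. It is decidable for each even $d$.*

## 6 Case Studies

In both studies, every vector in $M$ is the moment vector of some forecast. Approximation error therefore plays no part. Each site carries the Euclidean norm.

### 6.1 Ensemble Forecasts of Directions

Let the outcome at a site be a direction $y\in S^{k-1}\subset\mathbb R^k$, with $k\ge2$, and let $w(y)=y$. Wind direction is the case $k=2$. The ensembles with $n$ members form the family
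$$\mathcal E_n=\Big\{\frac1n\sum_{l=1}^n\delta_{u_l}:u_1,\dots,u_n\in S^{k-1}\Big\}.$$

**Theorem 6.1.** *Let $2\le n_1\le\dots\le n_r$ and $\mathcal P=\mathcal E_{n_1}\otimes\dots\otimes\mathcal E_{n_r}$.*

*(a) If $\gcd(n_1,\dots,n_r)>1$, then $\mathcal P$ is calibratable.*

*Suppose instead that $\gcd(n_1,\dots,n_r)=1$.*

*(b) If $k=2$, then $\operatorname{floor}(\mathcal P)=2/n_j$, where $j$ is the least index with $\gcd(n_1,\dots,n_j)=1$.*

*(c) If $k=3$, then $\mathcal P$ is calibratable when $r\le3$. For every $r$, the family $\mathcal P^{\otimes s}$ is not calibratable once $s$ is large enough.*

*(d) If $k\ge4$, then $\mathcal P$ is calibratable.*

Consider wind direction. By (a), two members suffice at a single site. This does not follow from the known results for convex forecast sets by choosing an ensemble continuously for each mean. No such choice exists, because the product of the members would extend $z\mapsto z^n$ to a map from the disc to the circle.

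By (b), two sites with two and three members have floor $2/3$. For any context, Forecaster can control either site's payoff by freezing the forecast at the other site. Yet for some context it cannot control their direct sum. The direct-sum guarantee of Marx et al. (Proposition 4.4) therefore fails for restricted families. Checking pairs of sites is not enough either: with sizes 6, 10 and 15, every pair is calibratable, while the triple has floor $2/15$.

### 6.2 Point Forecasts of Quadratic Moments

Failure can also occur with identical sites and a convex outcome space. Let $\mathcal Y$ be the unit ball of $\mathbb C^2$, and let
$$w(y)=\big(|y_1|^2-|y_2|^2,\ 2y_1\bar y_2\big)\in\mathbb R\times\mathbb C=\mathbb R^3.$$
These are the Stokes parameters, which describe the polarization of a wave. Let $\mathcal D=\{\delta_y:y\in\mathcal Y\}$ be the family of point forecasts.

**Proposition 6.2.** *The floor of $\mathcal D^{\otimes r}$ is $0$ for $r\le3$ and $1$ for $r\ge4$.*

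At four sites, no strategy has a better worst-case guarantee than always forecasting the origin.

## 7 Related Work

Deterministic calibration against continuous tests is due to Kakade and Foster (2008) and Vovk, Takemura and Shafer (2005). The closest results to ours are those of Foster and Hart (2021), who tie it to fixed-point theorems, and Marx et al. (2025). All of these use convex forecast sets. The impossibility argument of Oakes (1985) uses a discontinuous test. Theorem 4.1 replaces convexity by a necessary and sufficient condition, and our lower bounds hold for Lipschitz tests on connected families. To our knowledge, calibratable families have not been characterized before.

Two changes to the game remove our obstructions whenever $m(\mathcal P)=M$. If Forecaster can hide coin flips from Nature, it can attach one forecast to each point of a fine grid in $M$ and use randomized calibration (Foster and Vohra, 1998; Foster and Hart, 2021). If contexts see a forecast only through its moments, Forecaster can calibrate the moments first and fit a distribution afterwards, as Farina and Perdomo (2026) do.

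The topological tools are classical. Essential maps come from Alexandroff's dimension theory, and their equivalence with the coincidence property in (1) belongs to the theory of universal maps. Holsztyński (1969, 1976) studied when products of such maps are universal. The cancellation of coprime torsion in products goes back to Pontryagin (1930). The single-site case of Theorem 6.1(a) corresponds to the absence of continuous means on spheres (Eckmann, 1954; Chichilnisky, 1980), and Ucci (1968) applied K-theory to symmetric maps of spheres. The reduction behind Theorem 5.1 parallels the one that Franek and Krčál (2015) use for robust solvability of equations.

## 8 Conclusion

A forecast family supports deterministic calibration exactly when its moment map is essential. Small families can meet this condition, and families that match every moment vector can fail it. The condition is also not preserved under products, so forecast formats that will be tested together should be chosen together.

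**Limitations.** We treat compact families and finitely many moments, which excludes quantile calibration. Our oracles are shown to exist, with no claim of efficiency. We do not bound the number of bins or the Lipschitz constants in the lower bounds. For $k=3$, we do not determine the number of sites at which ensembles first fail.

## Appendix A: Proofs

Besides textbook homology theory, we use the following results.

- **(T1)** If a compact metric space has covering dimension at most $n$, then every map from a closed subset to $S^n$ extends to the whole space (Hurewicz and Wallman, 1941, Theorem VI.4).
- **(T2)** If a CW pair $(X,A)$ has zero relative cohomology with all coefficients, then every map $A\to S^n$ with $n\ge2$ extends to $X$ (Hatcher, 2002, Corollary 4.73).
- **(T3)** If $Z$ is a finite complex with $\dim Z\le2n-2$, then homotopy classes of maps $Z\to S^n$ correspond bijectively to elements of the stable cohomotopy group $\pi_s^n(Z)$ (Freudenthal's suspension theorem).
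- **(T4)** The coefficients of $K(\ell)$ at the prime $q$ form a graded field, concentrated in even degrees, of characteristic $0$ or $q$. On finite complexes, $K(\ell)$-cohomology is dual to $K(\ell)$-homology and satisfies the Künneth formula. If a stable map of finite complexes is zero in $K(\ell)$ for all $0\le\ell\le\infty$, then some smash power of it is zero after localization at $q$ (Hopkins and Smith, 1998, Theorem 3(iii)).
- **(T5)** The Hopf map $\eta:S^3\to S^2$ has stably nonzero powers $\eta,\eta^2,\eta^3$. Also, $\pi_{15}(S^{11})=0$ (Toda, 1962).
- **(T6)** The reduced mod 2 cohomology of the symmetric square of $S^D$ has basis $u,Sq^2u,\dots,Sq^Du$, where $\deg u=D$ (Nakaoka, 1956). In the Atiyah–Hirzebruch spectral sequence for $K(1)$ at the prime 2, the first differential is $d_3=Sq^3+Sq^2Sq^1$, up to a unit (Yagita, 1980).
- **(T7)** Given finite simplicial complexes $A\subseteq X$ and a simplicial map $A\to S^n$, extendability to $X$ is undecidable for each even $n\ge2$ (Čadek et al., 2014, Theorem 1.1(a)). It is decidable for odd $n\ge3$ (Vokřínek, 2017, Theorem 1).

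### A.1 The floor formula

Let $\gamma$ denote the right side of (1). Let $|\cdot|_*$ be the dual norm and $U$ its unit ball.

**Lemma A.1.** *For every map $f:\mathcal P\to\mathbb R^d$, there is $p\in\mathcal P$ such that $\langle f(p),m(p)-z\rangle\le\gamma|f(p)|_*$ for all $z\in M$.*

*Proof.* Let $g_\varepsilon(p)$ minimize $\langle f(p),z\rangle+\varepsilon\|z\|_2^2$ over $z\in M$. This is the Euclidean projection of $-f(p)/(2\varepsilon)$ onto $M$, so $g_\varepsilon$ is continuous. By the definition of $\gamma$, some $p_\varepsilon$ has $|g_\varepsilon(p_\varepsilon)-m(p_\varepsilon)|\le\gamma$. With $R=\max_{z\in M}\|z\|_2$, every $z\in M$ then satisfies
$$\langle f(p_\varepsilon),m(p_\varepsilon)-z\rangle\le\langle f(p_\varepsilon),m(p_\varepsilon)-g_\varepsilon(p_\varepsilon)\rangle+\varepsilon R^2\le\gamma|f(p_\varepsilon)|_*+\varepsilon R^2.$$
Take a limit point of $p_\varepsilon$ as $\varepsilon\to0$. ∎

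*Proof of Theorem 3.1.* **Upper bound.** We reduce to online linear optimization, as in Abernethy et al. (2011). Let $v_t=\big(c_j(p_t)(m(p_t)-w(y_t))\big)_{j\le N}$, so that
$$T\cdot\mathrm{ECE}_T=\max_{\theta\in U^N}\sum_{t\le T}\langle\theta,v_t\rangle.$$
We have $\|v_t\|_2\le2R$, and $U^N$ has Euclidean diameter $O(\sqrt N)$. Online gradient ascent (Zinkevich, 2003) therefore chooses $\theta_t\in U^N$ from $v_1,\dots,v_{t-1}$ so that
$$T\cdot\mathrm{ECE}_T\le\sum_{t\le T}\langle\theta_t,v_t\rangle+O(\sqrt{NT}).$$
Choose $p_t$ by applying Lemma A.1 to $f(p)=\sum_jc_j(p)\theta_{t,j}\in U$. Then $\langle\theta_t,v_t\rangle\le\gamma$ for every outcome.

**Lower bound.** Choose $g$ so that $e=m-g$ satisfies $|e|\ge\gamma-\varepsilon/2$ on $\mathcal P$. Choose $\rho>0$ so that $|e(p)-e(p')|\le\varepsilon/2$ whenever $W_1(p,p')\le2\rho$. Take a $\rho/2$-net $\nu_1,\dots,\nu_N$ of $\Delta(\mathcal Y)$, and let $c_j(p)$ be proportional to $(\rho-W_1(p,\nu_j))^+$. The normalizing sum is at least $\rho/2$, so this binning is Lipschitz.

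If $c_j$ is positive somewhere on $\mathcal P$, pick such a point $p^j$ and pick $\theta_j\in U$ with $\langle\theta_j,e(p^j)\rangle=|e(p^j)|$. Otherwise set $\theta_j=0$. Then $f=\sum_jc_j\theta_j$ satisfies $\langle f,e\rangle\ge\gamma-\varepsilon$ on $\mathcal P$.

Let Nature answer $p$ with a minimizer of $\langle f(p),w(y)\rangle$. The minimum is at most $\langle f(p),g(p)\rangle$, because $g(p)\in M$. Hence $\langle\theta,v_t\rangle\ge\gamma-\varepsilon$ in every round, and so $\mathrm{ECE}_T\ge\gamma-\varepsilon$. ∎

### A.2 The existence criterion

*Proof of Theorem 4.1.* Section 2 shows that (2) implies (1). For a binning, $\mathrm{ECE}_T$ is a norm of the finite-dimensional vector $\bar\pi_T$, so (1) implies (3). To get (2) from (3), apply Lemma A.1 with $\gamma=0$ to the map $f$ defined by $\langle f(p),v\rangle=\langle\bar\pi,c(x,p)\otimes v\rangle$.

By Theorem 3.1, (3) says that every map $g:\mathcal P\to M$ agrees with $m$ somewhere. We recall the classical proof that this is equivalent to (4). Translate $M$ so that $0$ is an interior point.

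Suppose $h:\mathcal P\to\partial M$ agrees with $m$ on $\partial\mathcal P$. Let $g(p)$ be the point of $\partial M$ on the ray from $0$ through $-h(p)$. If $g(p)=m(p)$, then $p\in\partial\mathcal P$ and so $g(p)=h(p)$, which is impossible.

Conversely, suppose $g$ never agrees with $m$. By compactness, the same holds for $(1-\varepsilon)g$ with small $\varepsilon$, so we may assume that $g$ takes interior values. Let $h(p)$ be the point where the ray from $g(p)$ through $m(p)$ meets $\partial M$. Then $h$ is continuous and equals $m$ on $\partial\mathcal P$. ∎

*Proof of Proposition 4.2.* Choose a polytope $M'$ with vertices in $w(\mathcal Y)$ that comes within Euclidean distance $\varepsilon$ of every point of $M$. Triangulate it without new vertices, and fix one outcome above each vertex. Barycentric coordinates give a map $\sigma$ from $M'$ to the distributions with at most $d+1$ atoms, with $m\circ\sigma=\mathrm{id}$. Given $g$, Brouwer's theorem provides a fixed point $z$ of $\operatorname{proj}_{M'}\circ g\circ\sigma$. At $p=\sigma(z)$ we have $\|g(p)-m(p)\|_2\le\varepsilon$. So the floor is zero.

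For the second claim, translate $M$ so that it contains the ball $\{|z|\le\rho\}$. On $\{p:|m(p)|\ge\varepsilon\}$, set $g=-\rho\,m/|m|$. By (T1), $g$ extends to a map from $\mathcal P$ to the sphere $\{|z|=\rho\}$. Then $|g-m|\ge\rho-\varepsilon$ everywhere. ∎

### A.3 Products

**Lemma A.2.** *If $\bar m_1\wedge\dots\wedge\bar m_r$ is not null-homotopic, then $\mathcal P_1\otimes\dots\otimes\mathcal P_r$ is calibratable.*

*Proof.* A point of $\prod_iM_i$ is on the boundary exactly when one of its coordinates is. So the collapsed moment map $\bar m$ of the product is the stated smash product. If $h:\mathcal P\to\partial M$ agreed with $m$ on $\partial\mathcal P$, then $(1-s)m+sh$, for $0\le s\le1$, would induce a null-homotopy of $\bar m$. Apply Theorem 4.1. ∎

*Proof of Theorem 4.3.* By the Künneth formula, a Morava K-theory detects a product exactly when it detects every factor. Together with Lemma A.2, this gives the first claim and the "if" direction.

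Now suppose that no Morava K-theory detects $\mathcal P$. By (T4), for each prime $q$, the stable class of some smash power of $\bar m$ has finite order prime to $q$. The order of a higher power divides the order of a lower one. Start from one power of finite order, and treat the finitely many primes dividing that order in turn. This yields an $a$ such that $\bar m^{\wedge a}$ is stably null.

It remains to turn this stable statement into an actual extension. For $b\ge1$, define
$$X=\mathcal P^a\times M^b,\qquad F=m^{\times a}\times\mathrm{id}:X\to M^{a+b},\qquad A=F^{-1}\big(\partial(M^{a+b})\big).$$
Then $(X,A)$ is a finite CW pair, and $\partial(M^{a+b})\cong S^n$ with $n=d(a+b)-1$. Take $b$ so large that $\dim X=a\dim\mathcal P+db\le2n-2$. Consider the exact sequence
$$\pi_s^n(X)\to\pi_s^n(A)\to\pi_s^{n+1}(X,A).$$
By naturality, the class of $F|_A$ maps, up to sign, to the class of the collapsed map $X/A\to S^{n+1}$. That map is the $db$-fold suspension of $\bar m^{\wedge a}$, so its class is zero. Hence the class of $F|_A$ comes from $X$. By (T3) and the homotopy extension property, $F|_A$ extends to a map $h:X\to\partial(M^{a+b})$.

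The composite $h\circ(\mathrm{id}\times m^{\times b})$ shows that the moment map of $\mathcal P^{\otimes(a+b)}$ is not essential. All higher powers fail too, since adding sites never lowers the floor. ∎

### A.4 Decidability

*Proof of Theorem 5.1.* The family is a finite simplicial complex on which $m$ is piecewise linear. The set $\partial\mathcal P$ is the subcomplex of simplices that $m$ sends into a facet of $M$. By Theorem 4.1, we must decide whether $m:\partial\mathcal P\to\partial M\cong S^{d-1}$ extends to $\mathcal P$.

The data are rational, so repeated barycentric subdivision computes a simplicial approximation of this map. Extendability depends only on the homotopy class. For even $d\ge4$, (T7) therefore decides the question. For $d=2$, the question is whether a given class in $H^1(\partial\mathcal P;\mathbb Z)$ comes from $H^1(\mathcal P;\mathbb Z)$, which is integer linear algebra.

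For odd $d\ge3$, take an instance $A\subseteq X$, $f:A\to S^{d-1}$ of the undecidable problem in (T7). After subdividing and composing with a fixed simplicial homotopy equivalence, we may assume that the target is the boundary of a rational $d$-simplex $\Sigma$.

Let the outcomes be the vertices of the barycentric subdivision of $X$, and list its simplices as the allowed supports. Set $w(v)=f(v)$ if $v\in A$, and let $w(v)$ be the center of $\Sigma$ otherwise. Add $d+1$ unlisted outcomes whose witnesses are the vertices of $\Sigma$, so that $M=\Sigma$.

A point of $X\setminus A$ gives positive weight to a vertex outside $A$, so its moment vector is interior. Thus $\mathcal P=X$, $\partial\mathcal P=A$ and $m|_A=f$. The family is calibratable exactly when $f$ does not extend. ∎

### A.5 Ensembles

The space $\mathcal E_n$ is the $n$-th symmetric power of $S^{k-1}$. Its moment body is the unit ball, and $\partial\mathcal E_n$ consists of the point masses. The moments of degree at most $n$ embed this pair as a compact semialgebraic pair, so it is triangulable.

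Fix a base point $e\in S^{k-1}$, and define $\delta,\iota:S^{k-1}\to\mathcal E_n$ by
$$\delta(u)=\delta_u,\qquad \iota(u)=\tfrac1n\delta_u+\tfrac{n-1}n\delta_e.$$
In $\pi_{k-1}\big((S^{k-1})^n\big)$, the diagonal is the sum of the $n$ coordinate spheres. Each coordinate sphere projects to $\iota$, so
$$[\delta]=n[\iota]\quad\text{in }\pi_{k-1}(\mathcal E_n).\tag{2}$$

**Lemma A.3.** *A Morava K-theory $E$ detects $\mathcal E_n$ if and only if $n\iota^*:\tilde E^*(\mathcal E_n)\to\tilde E^*(S^{k-1})$ is zero.*

*Proof.* Consider the exact sequence
$$\tilde E^*(\mathcal E_n)\xrightarrow{\ \delta^*\ }\tilde E^*(S^{k-1})\longrightarrow E^{*+1}(\mathcal E_n,\partial\mathcal E_n).$$
Since $m\circ\delta=\mathrm{id}$, the second arrow is the isomorphism $\tilde E^*(\partial M)\cong E^{*+1}(M,\partial M)$ followed by $\bar m^*$. So $\bar m^*\ne0$ exactly when $\delta^*$ is not onto. The middle group has rank one over a graded field, so this happens exactly when $\delta^*=0$. By (2), $\delta^*=n\iota^*$. ∎

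*Proof of Theorem 6.1(a).* Let a prime $q$ divide every $n_i$. By Lemma A.3, mod $q$ cohomology detects every factor. Apply Theorem 4.3. ∎

*Proof of Theorem 6.1(b).* Identify $\mathbb R^2$ with $\mathbb C$, let $\mathbb D$ be the closed unit disc, and take $e=1$. Note that $j\ge2$ and $n_j\ge3$.

**Upper bound.** Let a prime $q$ divide $n_1,\dots,n_{j-1}$, and use homology with coefficients in $\mathbb F_q$. Fix $0<\rho<1-2/n_j$, and let $A_i$ be the open set $\{p\in\mathcal E_{n_i}:|m_i(p)|>\rho\}$.

By (2), the 1-cycle $\delta-n_i\iota$ bounds in $\mathcal E_{n_i}$. We claim that it lies in $A_i$, and that its image under $m_i$ winds once around $0$. The loop $\delta$ has both properties, so it remains to examine $n_i\iota$.

- For $i<j$, the term $n_i\iota$ vanishes mod $q$.
- For $i\ge j$, the loop $m_i(\iota(u))=(u+n_i-1)/n_i$ has real part at least $1-2/n_i>\rho$. So $\iota$ lies in $A_i$ and contributes no winding.

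This proves the claim, and hence $H_2(\mathcal E_{n_i},A_i)\to H_2(\mathbb C,\mathbb C\setminus0)$ is onto for every $i$. Put $A=\{p\in\mathcal P:|m(p)|>\rho\}$, the set where some coordinate lies in its $A_i$. Taking cross products shows that
$$m:(\mathcal P,A)\to(\mathbb C^r,\mathbb C^r\setminus0)$$
is nonzero on $H_{2r}$.

Let $g:\mathcal P\to\mathbb D^r$ be any map. The homotopy $m-s\rho g$, for $0\le s\le1$, never vanishes on $A$. So $m-\rho g$ is also nonzero on $H_{2r}$, and it must therefore vanish at some $p$. At that point, $|g(p)-m(p)|=(1-\rho)|g(p)|\le1-\rho$. Letting $\rho$ increase to $1-2/n_j$, Theorem 3.1 gives $\operatorname{floor}(\mathcal P)\le2/n_j$.

**Lower bound.** We may discard the sites after the $j$-th. Fix $1-2/n_j<\rho<1$.

First consider one site, with $n\le n_j$ members $u_1,\dots,u_n$. On the closed set $C=\{p\in\mathcal E_n:|m(p)|\ge\rho\}$, let $v=m/|m|$ be the mean direction. No member of an ensemble in $C$ equals $-v$, since otherwise
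$$|m|=\frac1n\sum_l\operatorname{Re}(u_l\bar v)\le1-\frac2n<\rho.$$
So $\psi=\sum_l\operatorname{Arg}(u_l\bar v)$, with principal arguments, is a continuous real function on $C$. Extend it to $\mathcal E_n$ by Tietze's theorem, and define
$$\phi=\Big(\frac{m}{\max(|m|,\rho)},\ \exp(-\mathrm i\psi)\prod_lu_l\Big):\mathcal E_n\to V:=\mathbb D\times S^1.$$
On $C$ we have $\phi=(v,v^n)$. So $\phi$ sends $C$ into the curve $L_n=\{(z,z^n):|z|=1\}$.

The inclusion $L_n\subset V\simeq S^1$ has degree $n$. Hence $H_*(V,L_n;\mathbb F)=0$ for every field $\mathbb F$ in which $n$ is invertible. Now form the finite CW pair
$$X=V^j,\qquad L=\{\xi\in X:\xi_i\in L_{n_i}\text{ for some }i\}.$$
Because $\gcd(n_1,\dots,n_j)=1$, every field has some $n_i$ invertible. The Künneth formula then gives $H_*(X,L;\mathbb F)=0$ for all fields. So the integral homology of $(X,L)$ vanishes, and so does its cohomology with any coefficients.

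The projection $X\to\mathbb D^j=M$ sends $L$ into $\partial M\cong S^{2j-1}$. By (T2), its restriction to $L$ extends to a map $h:X\to\partial M$. Put $g=-h\circ(\phi_1\times\dots\times\phi_j)$. There are two cases.

- If $|m_i(p_i)|\ge\rho$ for some $i$, then the image of $p$ in $X$ lies in $L$. So $g_i(p)=-m_i(p_i)/|m_i(p_i)|$, and $|g(p)-m(p)|\ge1$.
- Otherwise $|m(p)|<\rho$ and $|g(p)|=1$, so $|g(p)-m(p)|>1-\rho$.

Letting $\rho$ decrease to $1-2/n_j$, Theorem 3.1 gives $\operatorname{floor}(\mathcal P)\ge2/n_j$. ∎

*Proof of Theorem 6.1(c).* View $n$ points of $S^2=\mathbb{CP}^1$ as the roots of a binary form. This identifies $\mathcal E_n$ with $\mathbb{CP}^n$, and $\iota$ with the inclusion of a line.

For $n\ge2$ we have $\pi_3(\mathbb{CP}^n)=0$. So $\delta\circ\eta$ extends to a map $\sigma$ from the 4-ball to $\mathcal E_n$. The map $m\circ\sigma$ equals $\eta$ on the boundary, so it is linearly homotopic, relative to the boundary, to the cone on $\eta$. After collapsing boundaries, $\bar m\circ\bar\sigma:S^4\to S^3$ is therefore homotopic to the suspension of $\eta$. If $\bar m_1\wedge\dots\wedge\bar m_r$ were null, then $\eta^r$ would be stably null. For $r\le3$ this contradicts (T5), and Lemma A.2 gives calibratability.

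Next let $E$ be any Morava K-theory. Since the sizes have no common factor, some $n=n_i$ is invertible in its coefficients. The quotient $\mathbb{CP}^n/\mathbb{CP}^1$ has only even cells, so its $E$-cohomology lies in even degrees. The coboundary from $\tilde E^*(S^2)$ is then zero, and $\iota^*$ is onto. By Lemma A.3, $E$ does not detect $\mathcal E_n$. By the Künneth formula, it does not detect $\mathcal P$. Theorem 4.3 now shows that some power of $\mathcal P$ is not calibratable, and hence that no higher power is. ∎

*Proof of Theorem 6.1(d).* Let $D=k-1\ge3$, and let $E=K(1)$ at the prime 2. By (T6), the class $u\in H^D(\mathcal E_2;\mathbb F_2)$ has $Sq^1u=0$ and $Sq^3u\ne0$. Hence $d_3u\ne0$ in the reduced Atiyah–Hirzebruch spectral sequence of $\mathcal E_2$.

Since $u$ is the only nonzero reduced class of degree at most $D$, nothing survives in filtration at most $D$. Thus every element of $\tilde E^*(\mathcal E_2)$ vanishes on the $D$-skeleton. By cellular approximation, $\iota^*=0$ for $n=2$.

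For $n>2$, the map $\iota$ factors through its counterpart for $n=2$, by appending $n-2$ copies of $e$. So $\iota^*=0$ for all $n\ge2$. By Lemma A.3, $E$ detects every factor, and Theorem 4.3 applies. ∎

### A.6 Point forecasts

*Proof of Proposition 6.2.* Identify $\mathcal D$ with the 4-ball. We have $\|w(y)\|_2=\|y\|_2^2$, and $w$ restricts to $\eta$ on the unit sphere. So $M$ is the unit 3-ball, and $\bar m$ is homotopic to the suspension of $\eta$. For $r\le3$, apply (T5) and Lemma A.2.

For $r=4$, let $Z$ be the 16-dimensional ball of point forecasts that have Euclidean norm at most $\varepsilon$ at every site. Outside the interior of $Z$, set $g=-m/|m|$. This map takes values in $\partial(M^4)\cong S^{11}$. Since $\pi_{15}(S^{11})=0$, it extends over $Z$ with values in the same sphere. Then $|g-m|\ge1-\varepsilon^2$ everywhere, so the floor is at least $1$ for all $r\ge4$. The constant forecast at the origin shows that it is at most $1$. ∎
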